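\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Halmos}{\hfill$\square$}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\boxxx}[1]
 {\begin{center}\fbox{\begin{minipage}{12cm}#1\smallskip\end{minipage}}\end{center}}

\title{\bf Dynamic Facility Location under Cumulative Customer Demand on Planar Networks: An Efficient Approximation Scheme for Identical Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic facility location under cumulative customer demand, a provider moves facilities over a planning horizon, and demand that is not served remains available later.
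The known hardness results let customers accept arbitrary sets of locations.
This work studies customers who accept the locations within a travel radius, on a planar network, on a network excluding a fixed minor, or in the Euclidean plane.
For identical rewards, and unmet demand that carries over entirely or decays at a common rate, we compute a policy with a $1-\eps$ fraction of the optimal reward in time $f(\eps)\,n^{O(1)}$, where $n$ is the input size.
The horizon, the number of facilities, the demands and the radii are arbitrary, and no constraint is relaxed.
To our knowledge, this running time is new even for a single period, which is the classical maximal covering location problem.
The main tool reduces the candidate locations to a set whose size is linear in the number of facilities to be placed.
We then show that, already for one facility on a line, the problem is strongly NP-hard, and that it becomes APX-hard with two reward values or with a mixture of persistent and decaying demand.

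\medskip
\textbf{Keywords:} Facility Location; Cumulative Customer Demand; Maximal Covering; Approximation Schemes.
\end{abstract}

\section{Introduction}

Mobile clinics, pop-up stores and travelling consular teams serve customers whose needs build up between visits.
\citet{silva2026} model this situation as the \textit{Dynamic Facility Location Problem under Cumulative Customer Demand (DFLP-CCD)}.
A provider opens a limited number of facilities in each period, and a customer who finds one of them acceptable brings all of its accumulated demand there.
One aim of that work is to identify the characteristics that make the problem hard.
For a single facility, it shows that the problem is polynomially solvable when every customer accepts one location.
When customers accept several, the problem is NP-hard even if all locations have the same reward per unit of demand, and a greedy algorithm then obtains half of the optimum.

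The reductions behind these results encode set packing and satisfiability in the preferences of the customers.
In a spatial application, however, preferences come from geography: a customer accepts the locations that are close enough.
This raises the question of whether geography makes near-optimal planning tractable.
The answer is not clear from the single-period case.
The limit on the number of facilities couples distant regions in every period, and accumulation couples all periods in every region.

We answer this question for planar networks, for networks excluding a fixed minor, and for the Euclidean plane. Our contributions are the following:
\begin{enumerate}
\item We give an efficient polynomial-time approximation scheme (EPTAS) for these instances when rewards are identical and unmet demand either carries over entirely or decays at comparable rates (Theorem~\ref{thm:main}).
The number of facilities and the horizon are part of the input.
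The best previous guarantee that we know is the factor $1-\exp(-1)\approx 0.632$ from submodular maximization.
\item We obtain, on the same networks, an EPTAS for the maximal covering location problem and for its incremental multi-period version (Corollary~\ref{cor:mclp}).
The central step is a reduction of the candidate locations to a set of linear size (Theorem~\ref{thm:kernel}).
\item We determine the limits of the scheme.
For one facility on a line, the problem with identical rewards is strongly NP-hard.
It is APX-hard if there are two reward values, or if persistent and decaying demand coexist (Theorems~\ref{thm:nphard}--\ref{thm:spread}).
For a single facility, this settles the existence of an approximation scheme for every finite set of rewards and every finite set of spread factors in $[0,1]$, assuming P $\neq$ NP (Corollary~\ref{cor:dichotomy}).
\end{enumerate}

The paper proceeds as follows.
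Section~\ref{sec:literature} reviews related work, and Section~\ref{sec:models} defines the problems.
Section~\ref{sec:complexity} states the complexity results, Section~\ref{sec:methods} describes the scheme, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{Literature Review}
\label{sec:literature}

We discuss multi-period demand in Section~\ref{sub:lit-demand} and spatial covering in Section~\ref{sub:lit-cover}.

\subsection{Multi-period Demand}
\label{sub:lit-demand}

Besides the results mentioned above, \citet{silva2026} give two mixed-integer formulations and a Benders decomposition for the DFLP-CCD.
Their model includes a spread factor, which is the share of unmet demand that survives one period.
They set it to one in their analysis, and caution that their approximation guarantee may fail for other values.

With identical rewards and spread factors of at most one, the total reward is a monotone submodular function of the chosen location-period pairs.
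The algorithm of \citet{calinescu2011} therefore achieves the factor $1-\exp(-1)$, which is optimal for arbitrary preferences unless P $=$ NP \citep{feige1998}.
When all spread factors equal one, reversing time gives a sequential submodular problem in the sense of \citet{asadpour2023}.
It also gives the multi-period covering model of \citet{schilling1980}, in which facilities stay open once built.
We are not aware of a better factor for the spatial instances of these multi-period problems.

\subsection{Spatial Covering}
\label{sub:lit-cover}

The maximal covering location problem is due to \citet{church1974}, and is polynomially solvable on trees \citep{megiddo1983}.
The work closest to ours is that of \citet{chaplick2018}.
Building on \citet{mustafaray2010}, they show that local search is a polynomial-time approximation scheme (PTAS) for single-period maximum coverage in set systems with planar structure.
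The exponent of their running time grows with $1/\eps$.
Schemes with a fixed exponent are known in special cases, such as congruent shapes in the plane \citep{jin2018}, or a bounded number of facilities and bounded VC-dimension \citep{badanidiyuru2012}.
For covering \textit{all} points with the fewest unit squares, no EPTAS exists unless FPT $=$ W[1] \citep{marx2005}.

Our proofs use several known ideas.
The contraction of Voronoi cells appears in \citet{cohenaddad2019}, the shifting technique in \citet{hochbaum1985}, and the recursive use of separators in \citet{lipton1980}.
Lemma~\ref{lem:packing} is an instance of the shallow packing lemma \citep{dutta2016}, and its proof follows \citet{haussler1995} and \citet{mustafa2016}.
Theorem~\ref{thm:kernel} is in the spirit of sunflower-based approximate kernels.
\citet{manurangsi2025} gives such a kernel, of polynomial size, for coverage problems whose incidence graph excludes a fixed biclique.
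Spatial instances can contain arbitrarily large bicliques, and our scheme needs linear size.

\section{Mathematical Models}
\label{sec:models}

We recall the DFLP-CCD in Section~\ref{sub:definition}, define spatial instances in Section~\ref{sub:spatial}, and introduce an auxiliary problem in Section~\ref{sub:wcp}.

\subsection{Problem Definition}
\label{sub:definition}

\subsubsection{Location Decisions.}
Let $\I$ be the set of candidate locations, $\J$ the set of customers, and $1,\ldots,T$ the periods.
A \textit{policy} $\boldsymbol{Y}=(Y_1,\ldots,Y_T)$ visits a set $Y_t\subseteq\I$ of at most $h$ locations in period $t$, where $1\le h\le|\I|$.
As in the complexity analysis of \citet{silva2026}, there are no location costs.
All data are rational.

\subsubsection{Customer Preferences.}
Customer $j$ has a consideration set $\I(j)\subseteq\I$ and a ranking of it.
The customer is \textit{captured} in period $t$ if $Y_t\cap\I(j)\neq\emptyset$, and then attends the best-ranked location of this intersection.
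A customer with $\I(j)=\{i\}$ is \textit{loyal} to $i$.
We write $\J(i)=\{j: i\in\I(j)\}$ and $\J(X)=\bigcup_{i\in X}\J(i)$.

\subsubsection{Demand and Rewards.}
Customer $j$ spawns demand $d_j^s\ge0$ in period $s$ and has a spread factor $e_j\in[0,1]$.
Location $i$ has a reward $r_i>0$ per unit of demand.
We call the pair $(j,s)$ a \textit{parcel}.
Suppose that $t$ is the first period from $s$ onwards in which $j$ is captured, and that $j$ attends $i$.
Then the parcel \textit{waits} $t-s$ periods and \textit{pays} $r_i d_j^s e_j^{t-s}$, where $0^0=1$.
A parcel that is never captured pays nothing.
The DFLP-CCD maximizes the total payment $z(\boldsymbol{Y})$, and $z^\star$ denotes the optimum.

If rewards are identical, we scale them to one. Rankings are then irrelevant, and
\begin{equation}
\label{eq:reward}
z(\boldsymbol{Y})=\sum_{j\in\J}\sum_{s=1}^T d_j^s\,\max\{e_j^{t-s}: t\ge s,\ Y_t\cap\I(j)\ne\emptyset\},
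\end{equation}
where the maximum of the empty set is zero.

\subsection{Spatial Instances}
\label{sub:spatial}

We use the following two descriptors.

\begin{definition}[Spatial instance]
Let $q\ge3$.
An instance is $q$-spatial if its locations and customers sit at vertices of a given connected undirected network, with nonnegative lengths and no $K_q$ minor, and if $\I(j)=\{i:\dist(i,j)\le\rho_j\}$ for given radii $\rho_j\ge0$.
An instance defined in the same way by points of the Euclidean plane is also called $5$-spatial.
\end{definition}

\begin{definition}[Comparable spread factors]
Let $\kappa\ge1$. The spread factors are $\kappa$-comparable if $1-e_j\le\kappa(1-e_{j'})$ for all $j,j'\in\J$.
\end{definition}

Planar networks have $q=5$, and lines and trees have $q=3$.
Several customers may share a position, so a population with a distribution of radii is allowed.
Any common spread factor in $[0,1]$ has $\kappa=1$, including the value one.

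Geography enters our proofs only through the next two lemmas, which we prove in Appendix~\ref{apx:spatial}.
For weights $w_j\ge0$, we write $w(A)=\sum_{j\in A}w_j$.

\begin{lemma}
\label{lem:support}
Consider a $q$-spatial instance.
For every $X\subseteq\I$, one can compute in polynomial time a graph $G_X$ on $X$, without a $K_q$ minor, in which every nonempty set $\I(j)\cap X$ induces a connected subgraph.
For every $A\subseteq\J$, there is a graph $G_A$ on $A$, without a $K_q$ minor, in which every nonempty set $\J(i)\cap A$ induces a connected subgraph.
\end{lemma}

\begin{lemma}
\label{lem:packing}
For every $q$ and $\gamma\in(0,1)$ there is a number $P=P(q,\gamma)$ with the following property.
In a $q$-spatial instance with customer weights $w$, let $Z\subseteq\J$ and $U>0$.
Let $\mathcal F$ be a family of sets of the form $\J(i)\cap Z$, each of weight at most $U$, whose pairwise symmetric differences weigh more than $\gamma U$.
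Then $|\mathcal F|\le P\,(1+w(Z)/U)$.
\end{lemma}

\subsection{Window Covering Problem}
\label{sub:wcp}

We will reduce the DFLP-CCD to the following problem with a bounded number of stages.

\boxxx{
{\bf Window Covering Problem (WCP)}:\\
{\sc instance}: Locations $\I$, stages $1,\ldots,L$, an integer budget $k\ge1$, and customers $j\in\J$, each with a consideration set $\I(j)$, a weight $w_j\ge0$ and a nonempty set of stages called its window.\\
{\sc task}: Open at most $k$ locations in each stage so as to maximize the weight of the satisfied customers. Customer $j$ is satisfied if a location of $\I(j)$ is open in some stage of its window.
}

We denote by $\J^l$ the set of customers whose window contains stage $l$.

\section{Computational Complexity}
\label{sec:complexity}

We state the positive results in Section~\ref{sub:positive} and their limits in Section~\ref{sub:negative}.

\subsection{Identical Rewards}
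\label{sub:positive}

Our main result is the following. Its proof occupies Section~\ref{sec:methods} and Appendices~\ref{apx:spatial}--\ref{apx:wcp}.

\begin{theorem}
\label{thm:main}
Consider $q$-spatial instances of the DFLP-CCD with identical rewards and $\kappa$-comparable spread factors in $[0,1]$.
For every $\eps\in(0,1)$, a deterministic algorithm finds a policy with reward at least $(1-\eps)z^\star$ in time $f(q,\kappa,\eps)\,n^{O(1)}$.
Here $n$ is the input size, $f$ is a computable function, and the exponent is an absolute constant.
\end{theorem}

Theorem~\ref{thm:main} contains two classical models.
In the \textit{incremental maximal covering problem}, we are given limits $1\le p_1\le\dots\le p_T\le|\I|$ and weights $w_j^t\ge0$.
We seek sets $S_1\subseteq\dots\subseteq S_T\subseteq\I$ with $|S_t|\le p_t$ that maximize $\sum_t\sum_{j\in\J(S_t)}w_j^t$.
The case $T=1$ is the maximal covering location problem.

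\begin{corollary}
\label{cor:mclp}
For every fixed $q$, the maximal covering location problem and the incremental maximal covering problem have an EPTAS on $q$-spatial instances.
\end{corollary}

\textbf{Proof.}
Take $h=1$, spread factors equal to one, and $p_T$ periods.
Let the weight $w_j^t$ spawn in period $p_T-p_t+1$, and let $S_t$ consist of the locations visited in the last $p_t$ periods.
Every policy gives feasible sets of the same value, and all feasible sets are contained in sets obtained in this way. \Halmos

\medskip
The scheme also tolerates rewards that vary slowly in space.
Suppose that the rewards within each consideration set differ by a factor of at most $\theta$.
Multiplying the demands of each customer $j$ by $\min_{i\in\I(j)}r_i$ and applying Theorem~\ref{thm:main} then gives a reward of at least $(1-\eps)z^\star/\theta$.

\subsection{Single Facility on a Line}
\label{sub:negative}

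We call an instance \textit{elementary} if $h=1$, the network is a path, all radii are equal, and every customer considers at most two locations.
The proofs of the next three theorems are in Appendix~\ref{apx:hardness}.
The first shows that even elementary instances have no exact polynomial algorithm and no fully polynomial scheme, unless P $=$ NP.

\begin{theorem}
\label{thm:nphard}
The DFLP-CCD is NP-hard on elementary instances with unit rewards, spread factors equal to one, and integer demands of at most $18$.
\end{theorem}

The next two theorems show that neither the assumption on rewards nor the assumption on spread factors can be dropped from Theorem~\ref{thm:main}.
Recall that an APX-hard problem has no PTAS unless P $=$ NP.

\begin{theorem}
\label{thm:rewards}
For every fixed rational $r>1$, the DFLP-CCD is APX-hard on elementary instances with rewards in $\{1,r\}$ and spread factors equal to one.
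\end{theorem}

\begin{theorem}
\label{thm:spread}
For every fixed rational $e\in[0,1)$, the DFLP-CCD is APX-hard on elementary instances with identical rewards and spread factors in $\{e,1\}$.
\end{theorem}

The two results have the same cause.
Under the assumptions of Theorem~\ref{thm:main}, a visit loses little when it is postponed by a small fraction of the time over which visits interact.
In Theorem~\ref{thm:rewards}, a postponed visit takes demand away from a more rewarding neighbour.
In Theorem~\ref{thm:spread}, it misses decaying demand, while persistent demand makes visits interact over the whole horizon.
In both cases exact timing matters, and the calendar can then encode an arbitrary graph.

If all demand decays at a fixed rate and there are few facilities, only nearby periods interact, and no geography is needed (Appendix~\ref{apx:horizon}).

\begin{proposition}
\label{prp:decay}
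For fixed $h$ and fixed $\bar e<1$, the DFLP-CCD with spread factors of at most $\bar e$ has a PTAS, for arbitrary rewards and preferences.
\end{proposition}

Together, these results give the following classification.

\begin{corollary}
\label{cor:dichotomy}
Fix $q\ge3$ and finite nonempty sets of rationals $\mathcal R\subset(0,\infty)$ and $\mathcal E\subset[0,1]$.
Consider $q$-spatial instances with rewards in $\mathcal R$ and spread factors in $\mathcal E$.
\begin{enumerate}
\item[(i)] Let $|\mathcal R|=1$. If $\mathcal E=\{1\}$ or $1\notin\mathcal E$, there is an EPTAS, with $h$ part of the input. Otherwise, the problem is APX-hard for $h=1$.
\item[(ii)] Let $|\mathcal R|\ge2$ and $h=1$. If $1\notin\mathcal E$, there is a PTAS. Otherwise, the problem is APX-hard.
\end{enumerate}
\end{corollary}

\textbf{Proof.}
If $\mathcal E=\{1\}$ or $1\notin\mathcal E$, the spread factors are $\kappa$-comparable for a constant $\kappa$.
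Part (i) thus follows from Theorems~\ref{thm:main} and~\ref{thm:spread}.
Part (ii) follows from Proposition~\ref{prp:decay} and, after scaling the rewards, from Theorem~\ref{thm:rewards}. \Halmos

\section{Solution Methods}
\label{sec:methods}

The scheme has three components.
Section~\ref{sub:horizon} decomposes the horizon, Section~\ref{sub:kernel} reduces the set of candidate locations, and Section~\ref{sub:separators} decomposes the network.
Section~\ref{sub:overall} combines them.

\subsection{Horizon Decomposition}
\label{sub:horizon}

Demand that spawns $\tau$ periods before the end of the horizon is sensitive to timing on the scale of $\tau$ or of its own lifetime, whichever is smaller.
We separate scales that are far apart and group the periods of each scale into stages of equal length.

\begin{proposition}
\label{prp:horizon}
For every integer $m\ge8$ and every $\kappa\ge1$, there is a number $L=L(m,\kappa)$ with the following property.
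Given an instance with identical rewards and $\kappa$-comparable spread factors, one can build $mL$ collections of WCP instances in time $(Ln)^{O(1)}$.
Each WCP instance has at most $L$ stages, the original locations, a budget of at most $hT$, and customers that are copies of original customers. Moreover:
\begin{enumerate}
\item[(i)] feasible solutions to the instances of one collection can be combined into a policy whose reward is at least the sum of their values;
\item[(ii)] in some collection, the optimal values sum to at least $(1-7/m)z^\star$.
\end{enumerate}
\end{proposition}

\textbf{Proof.} See Appendix~\ref{apx:horizon}.

\subsection{Candidate Reduction}
\label{sub:kernel}

We call a WCP instance \textit{$U$-light} if $w(\J(i))\le U$ for every location $i$.
In such an instance we will be able to afford an error of a small multiple of $kU$.
A separator, however, removes a small fraction of \textit{all} candidates, and there may be far more than $k$ of them.
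We therefore first reduce their number to $O(k)$.

Algorithm~\ref{alg:kernel} does this in rounds.
In each round, $Z$ is the set of customers reached by the locations selected in earlier rounds.
The \textit{core} of location $i$ is $\J(i)\cap Z$, and its \textit{petal} is $\J(i)\setminus Z$.
By Lemma~\ref{lem:packing}, few cores are essentially different.
For each of them we look for a location whose petal has a prescribed weight and is almost disjoint from the other selected petals.
If we find one, it can replace any location with a similar core and petal weight.
If we do not, every such location has a substantial part of its petal absorbed into $Z$, which can happen to a location only a bounded number of times.

\begin{algorithm}[!ht]
\caption{Candidate Reduction.}
\label{alg:kernel}
\begin{algorithmic}
\REQUIRE A $U$-light WCP instance with $L$ stages and budget at most $k$; $\gamma\in(0,1)$
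\STATE $\delta\gets\gamma U$, $M\gets\lceil\gamma^{-2}\rceil$, $X_0\gets\emptyset$
\FOR{$\nu=1,\ldots,M$}
\STATE Define cores and petals with respect to $Z=\J(X_{\nu-1})$
\STATE Choose a maximal family $\mathcal F$ of cores whose pairwise symmetric differences weigh more than $\delta$
\STATE For each stage $l$ and each integer $p\in[0,1/\gamma]$, create one ticket $(l,p,F)$ for each $F\in\mathcal F$, and $k$ tickets $(l,p,\ast)$
\STATE $X_\nu\gets X_{\nu-1}$
\FORALL{tickets, in any order}
\STATE Look for a location $i$, possibly selected before, such that
\STATE \quad (a) the part of its petal in $\J^l$ weighs at least $p\delta$;
\STATE \quad (b) for a ticket $(l,p,F)$, the symmetric difference of its core and $F$ weighs at most $\delta$;
\STATE \quad (c) the part of its petal in the current set $\J(X_\nu)$ weighs at most $\delta$
\STATE If there is one, fill the ticket with $i$ and add $i$ to $X_\nu$
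\ENDFOR
\ENDFOR
\RETURN $X_M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:kernel}
On a $q$-spatial, $U$-light WCP instance with $L$ stages and budget at most $k$, Algorithm~\ref{alg:kernel} returns a set $X$ of at most $Ck$ locations, where $C$ depends only on $q$, $L$ and $\gamma$.
Restricting the instance to $X$ lowers its optimum by at most $5\gamma LkU$.
\end{theorem}

\textbf{Proof.} See Appendix~\ref{apx:wcp}.

\subsection{Network Decomposition}
\label{sub:separators}

Once there are only $Ck$ candidates, deleting $\gamma k$ of them breaks the graph $G_X$ into pieces of bounded size.
We ignore all customers of the deleted locations, whatever their windows.
The pieces then interact only through the $L$ budget constraints.

\begin{proposition}
\label{prp:separators}
Consider a $q$-spatial, $U$-light WCP instance with $L$ stages, budget at most $k$, and at most $Ck$ locations.
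A solution whose value is at most $2\gamma kU$ below the optimum can be found in time $f(q,L,C,\gamma)\,n^{O(1)}$.
\end{proposition}

\textbf{Proof.} See Appendix~\ref{apx:wcp}.

\subsection{Overall Scheme}
\label{sub:overall}

It remains to make the instance light. We do so by keeping a few greedily chosen locations open in every stage.

\begin{theorem}
\label{thm:wcp}
For $\eta\in(0,1)$, a $(1-2\eta)$-approximate solution of a $q$-spatial WCP instance with $L$ stages can be found in time $f(q,L,\eta)\,n^{O(1)}$.
\end{theorem}

\textbf{Proof.}
We may assume $k\le|\I|$. Let $\OPT$ be the optimum and $g=\lfloor\eta k\rfloor$.
Choose $g$ locations one at a time, each reaching the largest weight of customers not yet reached, regardless of windows.
Opening them in every stage satisfies all the customers they reach. Let $W$ be the weight of these customers.
The \textit{residual instance} has the other customers and budget $k-g$.

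Let $U$ be the largest weight that one location reaches in the residual instance. If $U=0$, we are done.
Each greedy step gained at least $U$, and one more step would gain $U$.
Since $\eta k<g+1\le k$, we get $\OPT\ge(g+1)U\ge\eta kU$.

In each stage where an optimal solution opens more than $k-g$ locations, keep a uniformly random subset of $k-g$ of them.
Each location is kept with probability at least $1-\eta$, so the residual optimum is at least $(1-\eta)(\OPT-W)$.
Apply Theorem~\ref{thm:kernel} and Proposition~\ref{prp:separators} to the residual instance with $\gamma=\eta^2/(7L)$.
They lose at most $7\gamma LkU=\eta^2kU\le\eta\,\OPT$.
The total value is at least $W+(1-\eta)(\OPT-W)-\eta\,\OPT\ge(1-2\eta)\OPT$. \Halmos

\medskip
\textbf{Proof of Theorem~\ref{thm:main}.}
Apply Proposition~\ref{prp:horizon} with $m=\lceil14/\eps\rceil$.
The resulting WCP instances are $q$-spatial.
Solve each by Theorem~\ref{thm:wcp} with $\eta=\eps/4$, and return the best of the $mL$ combined policies.
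Its reward is at least $(1-\eps/2)^2z^\star\ge(1-\eps)z^\star$. \Halmos

\section{Conclusion}
\label{sec:conclusion}

We have studied the DFLP-CCD when customers accept the locations within a travel radius.
With identical rewards and comparable spread factors of at most one, the problem has an EPTAS on planar networks, on networks excluding a fixed minor, and in the plane.
The same holds for the static and incremental maximal covering problems.
Two reward values, or a mixture of persistent and decaying demand, rule out an approximation scheme even on a line, unless P $=$ NP.

The scheme is a theoretical result.
Our bound on $f$ is a tower of exponentials of bounded height in $1/\eps$, and we report no computational experiments.
Reducing this dependence is a natural next step.
Our analysis also leaves open spread factors above one, location-dependent opening costs, and different rewards with constant spawning demands, since the proof of Theorem~\ref{thm:rewards} uses demands that vary over time.

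\appendix

\section{Spatial Structure}
\label{apx:spatial}

\subsection{Proof of Lemma~\ref{lem:support}}

\textbf{Networks.}
Let $R=\max_j\rho_j$.
Move every location to a new leaf at distance $1$ from its vertex, and every customer $j$ to a new leaf at distance $1+R-\rho_j$ from its vertex.
This creates no $K_q$ minor, and now $i\in\I(j)$ if and only if $\dist(i,j)\le R+2$.
Locations and customers play symmetric roles, so it suffices to treat a nonempty set $X\subseteq\I$.

Assign every vertex to a nearest element of $X$, breaking ties by a fixed order on $X$.
Each $x\in X$ is assigned to itself.
If $v$ is assigned to $x$, so is every vertex $u$ on a shortest path from $v$ to $x$, because an element preferred to $x$ at $u$ would also be preferred at $v$.
The resulting cells are therefore connected.
Contracting them gives a graph $G_X$ without a $K_q$ minor.

Let $x\in\I(j)\cap X$, and follow a shortest path from $j$ to $x$.
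If a vertex $v$ of this path is assigned to $x'$, then
\[
\dist(j,x')\le\dist(j,v)+\dist(v,x)=\dist(j,x),
\]
so $x'\in\I(j)$.
Hence $x$ is joined, within $\I(j)\cap X$, to the element to which $j$ is assigned.
This proves connectivity.

\textbf{Euclidean Plane.}
Draw all segments between the given points and add their crossings as vertices.
This is a planar network with real lengths and the same distances, so both graphs exist.
To compute $G_X$ with rational arithmetic, take the Delaunay graph of $X$, with coincident locations attached as leaves.
It is planar, and it is the graph of the lower convex hull of the points lifted to a paraboloid.
A disk corresponds to a lower half-space, and the vertices in such a half-space induce a connected subgraph. \Halmos

\subsection{Proof of Lemma~\ref{lem:packing}}

For $A\subseteq\J$, we call the sets $\J(i)\cap A$ the \textit{traces} on $A$.
We use two known facts.
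First, there is a constant $c_q$ such that a simple graph on $N$ vertices without a $K_q$ minor has at most $c_qN$ edges \citep{mader1967}.
Second, if a random vector $V\in\{0,1\}^N$ takes values in a family of VC-dimension at most $d$, then \citep{haussler1995}
\begin{equation}
\label{eq:haussler}
\sum_{a=1}^N\mathbb E\big[\operatorname{Var}(V_a\mid V_b,\ b\ne a)\big]\le d .
\end{equation}
The family $\mathcal F$ has VC-dimension less than $q$.
Indeed, if a set $A$ of $q$ customers were shattered, every pair in $A$ would be a trace, and $G_A$ would be $K_q$.

\textbf{First Step.}
Let $s=\lceil16q/\gamma\rceil$ and $C_0=2^{6c_qs}$.
We show that every $A\subseteq\J$ has at most $C_0|A|$ nonempty traces of size at most $s$.
Let $H$ be the graph on $A$ that joins two customers if they lie in a common trace of size at most $s$.
Given $A'\subseteq A$, form $A''$ by keeping each element of $A'$ independently with probability $1/s$.
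An edge of $H[A']$ is itself a trace on $A''$ with probability at least $s^{-2}(1-1/s)^{s-2}\ge1/(3s^2)$, and it is then an edge of $G_{A''}$.
The expected number of edges of $G_{A''}$ is at most $c_q|A'|/s$.
Thus $H[A']$ has at most $3c_qs|A'|$ edges.
We can therefore order $A$ so that each vertex has at most $6c_qs$ later neighbours in $H$.
It follows that $H$ has at most $C_0|A|$ nonempty cliques, and every trace of size at most $s$ is a clique.

\textbf{Second Step.}
We may assume $|\mathcal F|\ge2$, so that $w(Z)>0$.
Let $\theta=\gamma U/w(Z)$ and $N=\lceil4q/\theta\rceil$.
Draw $j_1,\ldots,j_N$ independently from $Z$ with probabilities proportional to $w$.
Draw $F$ uniformly from $\mathcal F$, and let $V_a$ indicate whether $j_a\in F$.
The first $N-1$ samples divide $\mathcal F$ into classes with equal traces. Let $\Gamma$ be the number of classes.

Within a class of size $c$, the variance of $V_N$ is half the probability that two independent members of the class differ on $j_N$.
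Averaged over $j_N$, it is at least $(1-1/c)\theta/2$.
Averaging over the classes, and using \eqref{eq:haussler} and the symmetry of the samples, we obtain
\[
\frac\theta2\Big(1-\frac{\mathbb E[\Gamma]}{|\mathcal F|}\Big)\le\frac qN\le\frac\theta4 .
\]
Hence $\mathbb E[\Gamma]\ge|\mathcal F|/2$.

A member of $\mathcal F$ contains in expectation at most $(N-1)U/w(Z)\le4q/\gamma$ of the first $N-1$ samples.
It therefore contains more than $s$ of them with probability at most $1/4$.
By the first step, $\mathbb E[\Gamma]\le|\mathcal F|/4+1+C_0(N-1)$.
The two bounds give $|\mathcal F|\le4+16qC_0\,w(Z)/(\gamma U)$, so $P=16qC_0/\gamma$ suffices. \Halmos

\section{Horizon Decomposition}
\label{apx:horizon}

We first show that long waits contribute little, for arbitrary rewards and preferences.

\begin{lemma}
\label{lem:wait}
Let $Q$ be a positive integer with $e_j^Q\le1/m$ for all $j$.
Under an optimal policy, the parcels that wait at least $Q$ periods pay at most $z^\star/m$ in total.
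\end{lemma}

\textbf{Proof.}
Let $\boldsymbol{Y}$ be optimal, and define $Y'_t=Y_{t+Q}$ for $t\le T-Q$ and $Y'_t=\emptyset$ otherwise.
A parcel $(j,s)$ captured in period $t\ge s+Q$ under $\boldsymbol{Y}$ is captured in period $t-Q$ under $\boldsymbol{Y}'$, at the same location.
It then pays at least $m$ times as much, and $z(\boldsymbol{Y}')\le z^\star$. \Halmos

\subsection{Proof of Proposition~\ref{prp:decay}}

Let $m=\lceil2/\eps\rceil$, and choose a positive integer $Q$ with $\bar e^{\,Q}\le1/m$.
For each of the $mQ$ possible offsets, cut the horizon every $mQ$ periods.
Solve each segment as a separate instance, by enumerating at most $(|\I|+1)^{hmQ}$ policies, and concatenate the solutions.
The reward is at least the sum of the optimal values of the segments.
Under an optimal policy, a parcel that waits fewer than $Q$ periods is separated from its capture for at most a $1/m$ fraction of the offsets.
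By Lemma~\ref{lem:wait}, the best offset gives at least $(1-1/m)^2z^\star\ge(1-\eps)z^\star$. \Halmos

\subsection{Proof of Proposition~\ref{prp:horizon}}

In this proof we number the periods backwards, so that period $1$ is the last one.
By \eqref{eq:reward}, a parcel $(j,\tau)$ with demand $d$ pays the maximum of $d\,e_j^{\tau-u}$ over the periods $u\le\tau$ in which $j$ is captured.

Let $\lambda=\max_j(1-e_j)$.
If $\lambda>0$, put $Q=\lceil\kappa m/\lambda\rceil\le2\kappa m/\lambda$, so that $e_j^Q\le(1-\lambda/\kappa)^Q\le\exp(-m)\le1/m$.
If $\lambda=0$, put $Q=\infty$.
Set $K=\lceil2\kappa m^{m+2}\rceil+2$ and $L=mK$.
We build one collection for each pair of offsets $a\in\{-m,\ldots,-1\}$ and $\sigma\in\{0,\ldots,L-1\}$.

\textbf{Zones and Stages.}
Let $\mathcal C$ be the set of $c\in\{a,a+m,a+2m,\ldots\}$ with $m^c<T$ and $m^{c+1}\lambda\le1$. It contains $a$.
For $c\in\mathcal C$, \textit{zone} $c$ consists of the periods in $(m^c,m^{c+m}]$, except that the last zone consists of those in $(m^c,T]$.
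The zones partition the horizon.
In zone $c$, let $\Lambda=\max\{1,m^c\}$.
\textit{Stage} $l$ of this zone is the set of periods $\{l\Lambda+1,\ldots,(l+1)\Lambda\}$, provided that this set lies in the zone.
Its budget is $h\Lambda$.

Stage $l$ is \textit{admissible} for a parcel $(j,\tau)$ if it belongs to the zone of $\tau$ and
\begin{equation}
\label{eq:admissible}
\tau-Q-2\Lambda<l\Lambda\le\tau-\Lambda .
\end{equation}
Its \textit{value} for the parcel is $v_l=d\,e_j^{\tau-l\Lambda-1}$, which is nondecreasing in $l$.

The admissible stages of a parcel are consecutive, and there are at most $K$ of them.
Indeed, a zone that ends by period $m^{c+m}$ has at most $m^m$ stages.
Any other zone is the last one and has $m^{c+m}<T$.
Since $c+m\notin\mathcal C$, we then have $\Lambda\lambda>m^{-m-1}$, and \eqref{eq:admissible} allows at most $Q/\Lambda+2\le K$ stages.

\textbf{Instances.}
In every zone, cut between stages $l-1$ and $l$ whenever $l\equiv\sigma\pmod L$.
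Each resulting segment has at most $L$ stages and defines one WCP instance.
Consider a parcel whose admissible stages $l_1,\ldots,l_2$ exist and lie in one segment.
For each $l\in\{l_1,\ldots,l_2\}$, it contributes a copy of its customer with window $\{l,\ldots,l_2\}$ and weight $v_l-v_{l-1}$, where we read $v_{l_1-1}$ as zero.
The satisfied copies then have total weight $v_l$, where $l$ is the largest admissible stage in which a location of $\I(j)$ is open.
All other parcels are ignored.

\textbf{Part (i).}
Distribute the locations of each stage over its $\Lambda$ periods, with at most $h$ in each.
If a location of $\I(j)$ is open in an admissible stage $l$, then $j$ is captured in a period $u$ with $l\Lambda+1\le u\le\tau$.
The parcel therefore pays at least $v_l$.

\textbf{Part (ii).}
Fix an optimal policy, and choose $a$ and $\sigma$ uniformly and independently.
We build a random solution in each zone $c$.
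If $c<0$, the stages are single periods and the zone starts at period $1$, so we copy the optimal policy.
If $c\ge0$, let \textit{block} $b\ge1$ be the set of locations that the optimal policy visits in the periods of $((b-1)\Lambda,b\Lambda]$.
Delete two uniformly chosen blocks among the first $m$, and place the remaining blocks, in order, in stages $1,2,\ldots$ of the zone until its stages run out.
The budgets are respected.

Consider a parcel $(j,\tau)$ that the optimal policy captures in a period $u>\tau-Q$.
If it lies in a zone $c<0$, then stage $u-1$ is admissible, and its value equals the optimal payment.
Now let $c\ge0$, and let $b=\lceil u/\Lambda\rceil$.
Suppose that $\tau>m\Lambda$ and that block $b$ is not deleted.
The block receives a stage number $l\ge1$ with $b-2\le l\le\max\{b,m\}-2$. Hence
\[
(l+1)\Lambda\le(\max\{b,m\}-1)\Lambda<\tau
\quad\text{and}\quad
l\Lambda\ge u-2\Lambda>\tau-Q-2\Lambda .
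\]
Thus stage $l$ lies in the zone and is admissible. Since $\Lambda\lambda\le1/m$,
\[
v_l\ge d\,e_j^{\tau-u}\,e_j^{2\Lambda}\ge(1-2/m)\,d\,e_j^{\tau-u}.
\]

Three events can prevent the parcel from earning this value.
The first is $m^c<\tau\le m^{c+1}$ for some $c\equiv a\pmod m$, which has probability $1/m$.
The second is the deletion of its block, which has probability at most $2/m$.
The third is a cut between two of its admissible stages, which has probability at most $K/L=1/m$.
By Lemma~\ref{lem:wait}, or trivially if $Q=\infty$, the parcels considered pay at least $(1-1/m)z^\star$.
The expected total value is therefore at least $(1-1/m)(1-4/m)(1-2/m)z^\star\ge(1-7/m)z^\star$. \Halmos

\section{Window Covering}
\label{apx:wcp}

\subsection{Proof of Theorem~\ref{thm:kernel}}

\textbf{Size.}
In round $\nu$ we have $w(Z)\le U|X_{\nu-1}|$, so Lemma~\ref{lem:packing} gives $|\mathcal F|\le P(1+|X_{\nu-1}|)$.
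There are at most $L(1+1/\gamma)(|\mathcal F|+k)$ tickets, and each adds at most one location. Since $k\ge1$,
\[
|X_\nu|+k\le\big(1+L(1+1/\gamma)(P+1)\big)\,(|X_{\nu-1}|+k).
\]
We can therefore take $C=(1+L(1+1/\gamma)(P+1))^M$.

\textbf{Choice of a Round.}
Let $Z_\nu=\J(X_\nu)$ at the end of round $\nu$.
Call location $i$ \textit{bad} in round $\nu$ if $w(\J(i)\cap(Z_\nu\setminus Z_{\nu-1}))>\delta$.
The sets $Z_\nu\setminus Z_{\nu-1}$ are disjoint and $w(\J(i))\le U$, so a location is bad in fewer than $1/\gamma$ rounds.

View an optimal solution as a set of at most $Lk$ pairs $(i,l)$ of a location and a stage.
Since $M\ge\gamma^{-2}$, there is a round $\nu$ in which at most $\gamma Lk$ of these pairs have a bad location.
Fix this round and delete these pairs, losing at most $\gamma LkU$.
From now on, $Z=Z_{\nu-1}$, and cores, petals and tickets refer to round $\nu$.

\textbf{Replacement.}
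Give each remaining pair $(i,l)$ a label $(l,p,F)$.
Here $p=\lfloor w((\J(i)\setminus Z)\cap\J^l)/\delta\rfloor$, and $F\in\mathcal F$ differs from the core of $i$ by weight at most $\delta$.
Such a set $F$ exists because $\mathcal F$ is maximal.
For each label that occurs, give the ticket $(l,p,F)$ to one pair with this label.
Give every other pair its own ticket $(l,p,\ast)$.
There are enough of these, as each stage has at most $k$ pairs.

Every ticket given to a pair $(i,l)$ was filled.
Indeed, $i$ satisfies conditions (a) and (b) by the choice of the label.
It satisfies (c) at every moment of the round, because it is not bad.
Replace each pair $(i,l)$ by $(i',l)$, where $i'$ filled its ticket.
The new solution is feasible and uses only locations of $X$.

\textbf{Customers in $Z$.}
Consider an old pair $(i,l)$ with label $(l,p,F)$.
The new solution opens, in stage $l$, the location that filled the ticket $(l,p,F)$.
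Its core differs from that of $i$ by weight at most $2\delta$.
Thus the customers of $Z$ that were satisfied by $(i,l)$ and are no longer satisfied weigh at most $2\delta$.
The total loss in $Z$ is at most $2\delta Lk$.

\textbf{Customers outside $Z$.}
An old pair with label $(l,p,F)$ satisfies weight less than $(p+1)\delta$ outside $Z$.
Take the petal of its replacement, and remove the petals of the tickets filled earlier in the round.
By (a) and (c), what remains has weight at least $(p-1)\delta$ in $\J^l$, and these customers are satisfied.
The remainders of different tickets are disjoint.
The total loss outside $Z$ is therefore at most $2\delta Lk$.

The three losses add up to at most $5\gamma LkU$. \Halmos

\subsection{Proof of Proposition~\ref{prp:separators}}

Let $X$ be the set of locations and $b=\lceil36q^3C^2/\gamma^2\rceil$.
If $k<Lb/\gamma$, then $|X|\le CLb/\gamma$, and we enumerate all solutions. Assume that $k\ge Lb/\gamma$.

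In a graph on $N$ vertices without a $K_q$ minor, one can find in polynomial time at most $q^{3/2}\sqrt N$ vertices whose removal leaves components of size at most $2N/3$ \citep{alon1990}.
Apply this repeatedly to $G_X$ until all components have at most $b$ vertices, and let $D$ be the set of removed vertices.
When a component of size $N>b$ is split, charge $q^{3/2}/\sqrt N$ to each of its vertices.
The charges to one vertex are dominated by a geometric series with ratio $\sqrt{2/3}$, so
\[
|D|\le6q^{3/2}|X|/\sqrt b\le\gamma k .
\]
Ignore the customers in $\J(D)$, which weigh at most $\gamma kU$.
By Lemma~\ref{lem:support}, the consideration set of every other customer lies in one component of $G_X-D$.
The objective is now a sum over the components.

A \textit{configuration} of a component specifies its open locations in every stage.
A component has at most $2^{bL}$ configurations, each of value at most $bU$.
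Consider the linear program that chooses a convex combination of configurations for each component, subject to the $L$ budget constraints, and maximizes the total value.
In an optimal basic solution, the number of positive variables exceeds the number of components by at most $L$.
Hence at most $L$ components use more than one configuration.
Open nothing in these components, and use the selected configuration in the others.
This is feasible and loses at most a further $LbU\le\gamma kU$. \Halmos

\section{Complexity Proofs}
\label{apx:hardness}

The three proofs share one reduction from Maximum Cut in cubic graphs, which is NP-hard and APX-hard \citep{alimonti2000}.

\subsection{Common Reduction}

Take a cubic graph on the vertices $1,\ldots,n$, and regard its vertices as Boolean variables.
For each edge $uv$, create the clauses $u\vee v$ and $\bar u\vee\bar v$.
An assignment that cuts $c$ edges satisfies exactly $3n/2+c$ clauses.
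Each variable has three positive and three negative occurrences.

Create one \textit{literal location}, with reward $1$, for each of the $N=6n$ occurrences.
Place the two locations of the $y$-th clause at the points $10y+2$ and $10y+3$ of a line.
All customers have radius $1/2$.
A customer placed at a location is thus loyal to it, and a customer placed midway between two locations at distance $1$ considers both.
Each clause has a \textit{clause customer} who considers its two locations, has spread factor one, and spawns one unit in period $3n+1$.
We set $h=1$.

For a variable $v$ and $x\in\{1,2,3\}$, define the \textit{early} period $\alpha_v^x=3(v-1)+x$ and the \textit{late} period $\beta_v^x=3n+\alpha_v^x$.
Each literal location has two \textit{designated} periods.
They are $\alpha_v^x$ and $\beta_v^x$ for the $x$-th positive occurrence of $v$, and $\alpha_v^{x+1}$ and $\beta_v^x$ for the $x$-th negative occurrence, where $\alpha_v^4=\alpha_v^1$.
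The six locations and six periods of $v$ form a cycle of length $12$, which has two perfect matchings.
In one, exactly the positive occurrences are late, and we read $v$ as true.
In the other, exactly the negative occurrences are late, and we read $v$ as false.

Under a given policy, a literal location is \textit{proper} if it is visited exactly once, and in a designated period.
Let $\mu$ be the number of improper literal locations.
Each proof below adds further customers and finds a number $z_0$ such that:
\begin{enumerate}
\item[(F)] for every assignment, some policy visits the literal locations exactly as in the corresponding matchings and earns $z_0$ from the added customers;
\item[(B)] every policy earns at most $z_0-6\mu$ from the added customers.
\end{enumerate}

\textbf{Forward Direction.}
The policy in (F) captures the demand of a clause customer if and only if the clause is satisfied.
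A cut of size $c$ thus gives the reward $z_0+3n/2+c$.

\textbf{Backward Direction.}
Given a policy, consider a variable whose six locations are proper.
Their visits form one of the two matchings, which defines a truth value.
Set the other variables, of which there are at most $\mu$, arbitrarily.
They occur in at most $6\mu$ clauses, and every other clause whose customer pays is satisfied.
By (B), a policy with reward at least $z_0+3n/2+c$ gives a cut of size at least $c$.

Hence $z^\star=z_0+3n/2+c^\star$, where $c^\star$ is the size of a maximum cut, and the problem is NP-hard.
Since $c^\star\ge3n/4$, the reduction is an L-reduction whenever $z_0=O(n)$, and the problem is then APX-hard.

\subsection{Proof of Theorem~\ref{thm:nphard}}

Let $T=N$.
Each literal location has a loyal customer with spread factor one.
Its total spawning demand up to period $t\ge1$ is $6+6t$, plus $6$ if $t$ is designated for the location.
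The spawning demands are then integers between $0$ and $18$.
The customer pays this total, evaluated at the last visit.

Put $z_0=12N+3N(N+1)$. Property (F) holds because every period is used once.
For (B), suppose that $b$ locations are never visited.
Then at most $b$ locations are visited more than once, so at most $N-\mu+b$ last visits are in designated periods.
The periods of the last visits are distinct.
The loyal customers therefore pay at most
\[
6(N-b)+3N(N+1)+6(N-\mu+b)=z_0-6\mu .
\]
This proves (B). \Halmos

\subsection{Proof of Theorem~\ref{thm:rewards}}

Let $T=2N$.
Give each literal location $o$ a \textit{guard} $\hat o$ with reward $r$, placed at the adjacent point $10y+1$ or $10y+4$.
Add three customers, all with spread factor one:
\begin{itemize}
\item one is loyal to $o$, and spawns $36$ in period $1$ and a further $6$ in each designated period of $o$;
\item one is loyal to $\hat o$, and spawns $36/r$ in period $N+1$;
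\item one considers $o$ and $\hat o$, and spawns $6/(r-1)$ in the period that follows each designated period of $o$.
\end{itemize}
We call the demands $36$ and $36/r$ \textit{anchors}. There are $2N$ anchors, and each is worth $36$.
Let $B=12r/(r-1)$.
Apart from the anchors, the three customers pay at most $B+12$.

Call the pair $(o,\hat o)$ \textit{regular} if both are visited exactly once, $o$ in a period $t\le N$ and $\hat o$ after period $N$.
For a regular pair, each designated period $s\le t$ yields $6$ from the first customer.
Each designated period $s<t$ also diverts a parcel of the third customer from $\hat o$ to $o$, which costs $6$.
Apart from the anchors, a regular pair thus earns $B+6$ if $t$ is designated, and $B$ otherwise.
Visiting the guards in the second half of the horizon proves (F) with $z_0=N(B+78)$.

For (B), suppose that $b$ anchors are not collected.
A visit collects at most one anchor, so at most $b$ visits collect none.
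At least $N-b$ periods of the second half collect the anchor of a guard, so at most $b$ literal locations are visited in the second half.
An irregular pair misses an anchor, has a visit that collects no anchor, or has its literal location visited in the second half.
The number $\iota$ of irregular pairs is therefore at most $3b$.
At least $\mu-\iota$ regular pairs have an improper literal location.
The added customers pay at most
\[
36(2N-b)+N(B+6)+6\iota-6(\mu-\iota)\le z_0-6\mu .
\]
Since $r$ is fixed, $z_0=O(n)$. \Halmos

\subsection{Proof of Theorem~\ref{thm:spread}}

Let $T=N$ and $W=6/(1-e)$.
A literal location with designated periods $\alpha<\beta$ has two loyal customers.
The first has spread factor one and spawns $12$ in period $1$.
The second has spread factor $e$, and spawns $W$ in period $\alpha$ and $W(1-e^{\beta-\alpha})$ in period $\beta$.
Until the first visit, its accumulated demand equals $W$ in both designated periods and is at most $eW=W-6$ in all others.

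A proper location thus earns $W+12$ from these customers, which proves (F) with $z_0=N(W+12)$.
An improper location earns at most $W+6$ if it is visited once, at most $2W+12$ if it is visited several times, and nothing if it is never visited.
Since $T=N$, there are at least as many locations of the last kind as of the second.
Improper locations therefore earn at most $W+6$ on average, which proves (B).
Since $e$ is fixed, $z_0=O(n)$, and all data have polynomial encoding length. \Halmos

\end{document}
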